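\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DA}{D_{\mathcal A}}
\newcommand{\eS}{\varepsilon_{\mathrm S}}

\title{\LARGE\bfseries A Path-Length Proof of the Regret and Constraint Violation Bounds for KKT-Perturbation-Aware Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the costs and constraints of a distributed online convex program are nonseparable, every agent has to track the joint action. Pan, Li, Guo, and Chen recently showed that this can be done with randomly triggered transmissions: their KKT-perturbation-aware algorithm has $O(T^{2/3})$ expected static regret and $O(T^{2/3})$ expected cumulative constraint violation. Their proof rests on the mean-square contraction of products of dependent random matrices. We give an elementary proof of both bounds, for the same algorithm and under the same assumptions. Caching and averaging cannot lengthen a trajectory, so no belief travels farther than the action it tracks, and the expected accumulated lag of a cache is at most a constant times the distance it travels. These two facts bound the mean of a single random variable, the total communication error. The rest of the argument is deterministic. No random matrix products or second moments are needed, and all constants are explicit.
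\end{abstract}

\section{Introduction}
In distributed online convex optimization with coupled constraints, networked agents commit to their actions before seeing the current cost and constraints. They aim to keep both the regret and the cumulative constraint violation (CCV) sublinear in the horizon $T$ \cite{yi20}. If these functions are \emph{nonseparable}, an agent's partial gradient depends on actions that it does not observe. Belief consensus resolves this by having each agent keep an estimate of the joint action and average it with those of its neighbors \cite{lee18,pavel20,pan26a}.

Sending such estimates in every round is expensive. Pan, Li, Guo, and Chen \cite{pan26b} let each agent transmit at random, with a probability that grows with the effect of its stale information on the KKT operator. Between transmissions, neighbors work with cached values. Their main result is that the expected regret and the expected CCV are both $O(T^{2/3})$.

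The difficulty is that the transmission probabilities depend on the errors one wants to bound, so the error recursion does not close under expectation. In \cite{pan26b}, belief and cache errors are stacked into a linear system with random coefficients. A prescribed sequence of broadcasts along a spanning tree gives contraction over windows of $N$ rounds, where $N$ is the number of agents, and a convolution inequality turns this into mean-square bounds. Further second-moment estimates treat the dual caches, the disagreement among multipliers, and the largest error over the horizon.

Our starting point is a bound that holds for every transmission pattern: \emph{the path length of a belief never exceeds that of the action it tracks}. A cache only skips and repeats points of a trajectory, and path length is convex. Moreover, in each round the gap between a state and its cache either persists as lag or is traveled by the cache, and the latter happens with probability at least the activation floor $p_0$. Path length therefore pays for the lag, and what remains is a linear inequality for the fixed mixing matrix.

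The paper contributes the following.
\begin{itemize}
\item \emph{Communication errors from path length:} One telescoping estimate handles both the primal and the dual caches (Lemma~\ref{lem:error}). The resulting bound scales as $1/p_0$, whereas the window argument gives a factor of order $p_0^{-N}$.
\item \emph{A single multiplier:} We compare all local multipliers with the one that a central observer of the played actions would compute. The one-step inequality then involves only this multiplier (Lemma~\ref{lem:drift}).
\item \emph{Both guarantees from a first moment:} On every run, regret and CCV are bounded by affine functions of the total communication error. Taking expectations gives the two theorems of \cite{pan26b} for every $T\ge1$ (Thm.~\ref{thm:regret} and Thm.~\ref{thm:ccv}), with a condition on the dual box that does not involve $N$.
\end{itemize}

\noindent\textbf{Related works.} The algorithm and the two theorems are due to \cite{pan26b}, which contains the only earlier proof we know of. From it we keep the quadratic primal--dual potential, the comparison of multipliers by nonexpansiveness, and the plan of excluding upper clipping outside a rare event. The centralized drift inequality and the use of a Slater point to bound online multipliers appear in Neely and Yu \cite{neely17}; see also \cite{valls19}. The two-case induction for bounded multipliers follows Nedi\'c and Ozdaglar \cite{nedic09}. Comparison with a virtual sequence is familiar from perturbed iterate analysis \cite{mania17}. That averaging does not increase variation is the principle behind total-variation-diminishing schemes \cite{harten83}, and our spectral step is a standard estimate for grounded Laplacians, for which see \cite{pirani14}. Products of random matrices are also used for consensus under packet drops \cite{vaidya11}. The earlier belief-consensus analysis \cite{pan26a} needs communication in every round and does not cover caches. The new ingredient here is the use of path length to separate adaptive triggering from consensus. We invoke no result from these works.

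\section{Problem formulation}
Agent $i\in\mathcal V=\{1,\ldots,N\}$ plays $a_{i,t}$ from a compact convex subset $\mathcal A_i$ of a Euclidean space in round $t$. The joint action $a_t=\operatorname{col}(a_{1,t},\ldots,a_{N,t})$ lies in $\mathcal A=\prod_i\mathcal A_i$, whose diameter is $\DA$. A cost $f_t:\mathcal A\to\mathbb R$ and constraints $g_t:\mathcal A\to\mathbb R^m$, with components $g_{k,t}$, are then revealed. The performance measures are
\begin{align*}
\operatorname{Reg}(T)&\coloneqq\sum_{t=1}^T\bigl[f_t(a_t)-f_t(a^\star)\bigr],\\
\operatorname{CCV}_k(T)&\coloneqq\max\Bigl\{0,\sum_{t=1}^Tg_{k,t}(a_t)\Bigr\},
\end{align*}
where $a^\star$ minimizes $\sum_{t\le T}f_t$ among the $a\in\mathcal A$ with $g_t(a)\preceq\mathbf0$ for all $t$. We work under the hypotheses of \cite{pan26b}.

\begin{assumption}\label{ass}
\textup{(i)} All $f_t$ and $g_{k,t}$ are convex and continuously differentiable on $\mathcal A$, where
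\[
\|\nabla f_t\|\le G_f,\quad\|\nabla g_t\|_{\mathrm F}\le G_g,\quad\|g_t\|\le G_H .
\]
In these norms, $\nabla f_t$, $\nabla g_t$, and $g_t$ are Lipschitz with constants $L_f$, $L_{\nabla g}$, and $L_g$. The six constants are positive and do not depend on $t$.

\textup{(ii)} Some $\bar a\in\mathcal A$ and $\eS>0$ satisfy $g_t(\bar a)\preceq-\eS\mathbf1$ for all $t$.

\textup{(iii)} The agents communicate over a connected undirected graph with a compatible, symmetric, doubly stochastic matrix $W=[w_{ij}]$. The second-largest eigenvalue modulus of $W$ is $\sigma<1$.
\end{assumption}

\paragraph*{Notation}
Vector norms are Euclidean, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, $\preceq$ is the componentwise order, and $\Pi$ is Euclidean projection. The Lagrangian is $\mathcal L_t(a,\lambda)=f_t(a)+\langle\lambda,g_t(a)\rangle$. We write $\nabla\mathcal L_t$ for its gradient in $a$ and $\nabla_i\mathcal L_t$ for the $i$th block of that gradient. The dual box is $\Lambda=[0,B]^m$. The \emph{path length} of a sequence $x=(x_1,x_2,\ldots)$ up to round $t$ is
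\[
\ell_t(x)\coloneqq\sum_{s=2}^t\|x_s-x_{s-1}\| .
\]

\section{Perturbation-Aware Communication}
We recall the algorithm of \cite{pan26b}. Agent $i$ holds a multiplier $\lambda_{i,t}$ and a belief $z_{i,t}=\operatorname{col}(z_{i,t}^1,\ldots,z_{i,t}^N)$ about the joint action, with $z_{i,t}^i=a_{i,t}$. All agents start from $\lambda_{i,1}=\mathbf 0$ and the same $z_{i,1}=a_1\in\mathcal A$.

Each of the two states has its own channel. For $x\in\{z,\lambda\}$, let $\xi^x_{i,t}\in\{0,1\}$ indicate whether agent $i$ broadcasts $x_{i,t}$, with $\xi^x_{i,1}=1$. After the broadcasts of round $t$, all neighbors of $i$ hold the same cached value
\begin{equation}\label{eq:cache}
\widehat x_{i,t}=\xi^x_{i,t}x_{i,t}+(1-\xi^x_{i,t})\widehat x_{i,t-1},
\qquad\widehat x_{i,1}=x_{i,1},
\end{equation}
which is called $s^x_{i,t+1}$ in \cite{pan26b}. Agent $i$ sets $\widetilde z^{\,i}_{i,t}=a_{i,t}$ and forms the averages
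\begin{subequations}
\begin{align}
\widetilde z^{\,n}_{i,t}&=w_{ii}z^n_{i,t}+\sum_{j\ne i}w_{ij}\widehat z^{\,n}_{j,t},\qquad n\ne i,\label{eq:zfuse}\\
\widetilde\lambda_{i,t}&=w_{ii}\lambda_{i,t}+\sum_{j\ne i}w_{ij}\widehat\lambda_{j,t}.\label{eq:lfuse}
\end{align}
\end{subequations}
With the direction $d_{i,t}=\nabla_i\mathcal L_t(\widetilde z_{i,t},\widetilde\lambda_{i,t})$, it then updates
\begin{subequations}
\begin{align}
a_{i,t+1}&=\Pi_{\mathcal A_i}[a_{i,t}-\alpha d_{i,t}],\label{eq:primal}\\
z^n_{i,t+1}&=\widetilde z^{\,n}_{i,t},\qquad n\ne i,\label{eq:belief}\\
\lambda_{i,t+1}&=\Pi_\Lambda[\lambda_{i,t}+\beta g_t(\widetilde z_{i,t})].\label{eq:dual}
\end{align}
\end{subequations}

\paragraph*{KKT-perturbation triggering}
Let $\mathcal F_t^-$ be the history just before the broadcasts of round $t\ge2$. It determines every $x_{i,t}$ and $\widehat x_{i,t-1}$. The score $\Delta^x_{i,t}$ is the norm of the change in
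\[
\operatorname{col}\bigl(\nabla_i\mathcal L_{t-1}(z_{i,t},\lambda_{i,t}),-g_{t-1}(z_{i,t})\bigr)
\]
when $x_{i,t}$ is replaced by $\widehat x_{i,t-1}$. Given $\mathcal F_t^-$, the channel is activated with probability $p^x_{\min}+(1-p^x_{\min})\varphi_x(\Delta^x_{i,t}/\tau^x_{i,t})$, for a link function $\varphi_x$ with values in $[0,1]$, a scale $\tau^x_{i,t}>0$, and a floor $p^x_{\min}\ge p_0>0$. The only property of this rule that we use is
\begin{equation}\label{eq:floor}
\mathbb P(\xi^x_{i,t}=1\mid\mathcal F_t^-)\ge p_0 .
\end{equation}
In particular, different channels need not be independent.

\section{Regret and Constraint Violation Analysis}
As in \cite{pan26b}, the box size $B>0$ is independent of $T$, and
\begin{equation}\label{eq:steps}
\alpha=\alpha_0T^{-2/3},\qquad\beta=\beta_0T^{-2/3}
\end{equation}
for fixed $\alpha_0,\beta_0>0$. Put $r=\beta/\alpha=\beta_0/\alpha_0$ and
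\[
G=G_f+\sqrt m\,BG_g,\qquad L=L_f+\sqrt m\,BL_{\nabla g}.
\]
By convexity, all states, caches, and averages stay in $\mathcal A$ or $\Lambda$. Hence $\|d_{i,t}\|\le G$, and
\begin{equation}\label{eq:speed}
\|a_{i,t+1}-a_{i,t}\|\le\alpha G,\quad
\|\lambda_{i,t+1}-\lambda_{i,t}\|\le\beta G_H .
\end{equation}
We collect the step sizes, the belief errors, and the lags of the dual caches in
\[
e_t\coloneqq\alpha+\beta+\sum_{i}\Bigl(\|\widetilde z_{i,t}-a_t\|+\|\lambda_{i,t}-\widehat\lambda_{i,t}\|\Bigr),
\]
and call $S\coloneqq\sum_{t=1}^Te_t$ the total error. The first lemma is the only place where \eqref{eq:floor} is used.

\begin{lemma}\label{lem:error}
Under Assumption~\ref{ass}, \eqref{eq:floor}, and \eqref{eq:steps}, we have $\E[S]\le C_1T^{1/3}$, where
\[
C_1=\alpha_0+\beta_0+\frac1{p_0}\Bigl(\frac{N^3G\alpha_0}{1-\sigma}+NG_H\beta_0\Bigr).
\]
\end{lemma}

Next, define a reference multiplier, which no agent computes, by
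\begin{equation}\label{eq:mu}
\mu_1=\mathbf0,\qquad\mu_{t+1}=\Pi_\Lambda[\mu_t+\beta g_t(a_t)],
\end{equation}
and let $Q_t(a)\coloneqq\|\mu_t\|^2+r\|a_t-a\|^2$. The pair $(a_t,\mu_t)$ follows the centralized primal--dual method, with an error in the primal gradient only.

\begin{lemma}\label{lem:drift}
Under Assumption~\ref{ass}, on every run and for all $a\in\mathcal A$ and $t\le T$,
\begin{multline*}
\frac{Q_{t+1}(a)-Q_t(a)}{2\beta}\le f_t(a)-f_t(a_t)\\
+\langle\mu_t,g_t(a)\rangle+K(e_t+\beta S),
\end{multline*}
where $K=\DA(L+G_g+G_gL_g)+(NG^2+G_H^2)/2$.
\end{lemma}

The choice $a=a^\star$ bounds the regret.

\begin{theorem}[Static regret]\label{thm:regret}
Under Assumption~\ref{ass}, \eqref{eq:floor}, and \eqref{eq:steps}, for any fixed $B>0$ and all $T\ge1$,
\[
\E[\operatorname{Reg}(T)]\le\Bigl(\frac{\DA^2}{2\alpha_0}+K(1+\beta_0)C_1\Bigr)T^{2/3}.
\]
\end{theorem}

The choice $a=\bar a$ bounds the violation. Let $F_0\ge0$ be any constant, independent of $T$, such that $f_t(\bar a)-f_t(a_t)\le F_0$ always holds. For example, $F_0=G_f\DA$ qualifies.

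\begin{theorem}[Cumulative constraint violation]\label{thm:ccv}
In the setting of Theorem~\ref{thm:regret}, suppose that
\begin{equation}\label{eq:box}
B^2>(F_0/\eS)^2+r\DA^2 .
\end{equation}
Then for all $k\in\{1,\ldots,m\}$ and $T\ge1$,
\[
\E[\operatorname{CCV}_k(T)]\le\Bigl(\frac B{\beta_0}+\frac{G_H\beta_0(1+C_1)}{y_0}\Bigr)T^{2/3},
\]
where $y_0$, which is independent of $T$, is the positive solution of $\psi(y)=B^2$ for
\[
\psi(y)\coloneqq\Bigl(\frac{F_0+Ky}{\eS}+G_Hy\Bigr)^2+r\DA^2+2Ky .
\]
\end{theorem}

In \cite{pan26b} the condition on the box reads $B>\sqrt{NH}$. No formula for $H$ is displayed there, so we read it off from the proof, whose barrier step requires
\[
H\ge N(F_0+\kappa)^2/\eS^2+r\DA^2
\]
for some $\kappa>0$. For every such $H$, the condition $B>\sqrt{NH}$ implies \eqref{eq:box}. Theorems~\ref{thm:regret} and~\ref{thm:ccv} thus contain both theorems of \cite[Sec.~IV]{pan26b}. Complete proofs of the four statements are in the Appendix.

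\section{Conclusion}
We have reproved the $O(T^{2/3})$ regret and CCV bounds of \cite{pan26b} from one first-moment estimate. Path length controls the cache lags before any consensus argument is made, which removes the random matrix products. Carrying the errors additively through the bound on the multiplier means that only their total has to be small, which removes the second-moment and maximal estimates. We do not recover those auxiliary estimates, and we do not improve the exponent.

The exponent comes from balancing $1/\alpha$ against $\beta T\,\E[S]$. The latter term appears because the step \eqref{eq:dual} starts from $\lambda_{i,t}$, so that differences between multipliers can accumulate. It would be natural to apply the path-length estimate to variants that average in this step, and to compressed messages.

\appendix
\subsection{Proof of Lemma~\ref{lem:error}}
\emph{Path length bounds the lag.} Let $x_t$ be the state of one channel, or a block of it, with cache $\widehat x_t$ and indicator $\xi_t$. The sequence $\widehat x_1,\ldots,\widehat x_t$ arises from $x_1,\ldots,x_t$ by skipping and repeating terms without reordering them. The triangle inequality gives
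\begin{equation}\label{eq:skip}
\ell_t(\widehat x)\le\ell_t(x).
\end{equation}
For $t\ge2$, the gap $v_t=\|x_t-\widehat x_{t-1}\|$ is $\mathcal F_t^-$-measurable, and by \eqref{eq:cache},
\[
\|x_t-\widehat x_t\|=(1-\xi_t)v_t,\qquad
\|\widehat x_t-\widehat x_{t-1}\|=\xi_tv_t .
\]
By \eqref{eq:floor}, $\E[v_t]\le\E[\xi_tv_t]/p_0$. Subtract $\E[\xi_tv_t]$ from both sides, sum over $t$, and use $\widehat x_1=x_1$ and \eqref{eq:skip} to get
\begin{equation}\label{eq:lag}
\sum_{t=1}^T\E\|x_t-\widehat x_t\|\le\Bigl(\frac1{p_0}-1\Bigr)\E[\ell_T(x)].
\end{equation}
By \eqref{eq:speed}, the $N$ dual caches therefore contribute at most $N\beta G_HT/p_0$ to $\E[S]$.

\emph{Beliefs have short paths.} Fix a block $n\in\mathcal V$, and recall that $z^n_{n,t}=a_{n,t}$. We claim that, for all $i$ and $t$,
\begin{equation}\label{eq:length}
\ell_t(z_i^n)\le\ell_t(z_n^n)\le\alpha Gt .
\end{equation}
The second inequality follows from \eqref{eq:speed}. The first is trivial for $t=1$ and for $i=n$. Suppose it holds at $t$ for all agents, and let $i\ne n$. Since $z^n_{i,2}=z^n_{i,1}$, equations \eqref{eq:belief}, \eqref{eq:zfuse}, and \eqref{eq:skip} give
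\[
\ell_{t+1}(z_i^n)=\ell_t(\widetilde z_i^{\,n})
\le\sum_jw_{ij}\ell_t(z_j^n)\le\ell_{t+1}(z_n^n),
\]
which completes the induction.

\emph{Consensus.} Let $u_i=\sum_{t=1}^T\E\|\widetilde z^{\,n}_{i,t}-a_{n,t}\|$, so that $u_n=0$. For $i\ne n$, \eqref{eq:zfuse} gives
\[
\|\widetilde z^{\,n}_{i,t}-a_{n,t}\|
\le\sum_jw_{ij}\bigl(\|z^n_{j,t}-a_{n,t}\|+\|z^n_{j,t}-\widehat z^{\,n}_{j,t}\|\bigr).
\]
The first norm on the right is zero if $t=1$ or $j=n$. Otherwise it is at most $\|\widetilde z^{\,n}_{j,t-1}-a_{n,t-1}\|+\alpha G$, by \eqref{eq:belief} and \eqref{eq:speed}. Its expected sum over $t$ is thus at most $u_j+\alpha GT$. The expected sum of the second norm is at most $(1/p_0-1)\alpha GT$, by \eqref{eq:lag} and \eqref{eq:length}. Hence
\[
u_i-\sum_jw_{ij}u_j\le\frac{\alpha GT}{p_0},\qquad i\ne n .
\]
Multiply by $u_i\ge0$ and sum over $i\ne n$. With $\bar u=N^{-1}\sum_iu_i$, the identity $u_n=0$ and Assumption~\ref{ass}(iii) yield
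\begin{align*}
(1-\sigma)\bar u^2&\le(1-\sigma)\|u-\bar u\mathbf1\|^2\\
&\le u^\top(I-W)u\le N\bar u\,\alpha GT/p_0 .
\end{align*}
So $\sum_iu_i\le N^2\alpha GT/(p_0(1-\sigma))$. Adding the $N$ blocks, the dual caches, and the step sizes gives
\[
\E[S]\le(\alpha+\beta)T+\frac T{p_0}\Bigl(\frac{N^3G\alpha}{1-\sigma}+NG_H\beta\Bigr),
\]
and the right side equals $C_1T^{1/3}$. \hfill\QED

\subsection{Proof of Lemma~\ref{lem:drift}}
Since $\Pi_\Lambda$ is nonexpansive, \eqref{eq:dual} and \eqref{eq:mu} show that $\|\lambda_{i,t}-\mu_t\|$ grows by at most $\beta L_g\|\widetilde z_{i,t}-a_t\|$ in round $t$. It starts at zero, so $\sum_i\|\lambda_{i,t}-\mu_t\|\le L_g\beta S$. The columns of $W$ sum to one, and so \eqref{eq:lfuse} gives
\[
\sum_i\|\widetilde\lambda_{i,t}-\mu_t\|\le L_g\beta S+e_t .
\]
On $\mathcal A\times\Lambda$, the map $\nabla\mathcal L_t$ is $L$-Lipschitz in its first argument and $G_g$-Lipschitz in its second. Adding the errors of the blocks of $d_t=\operatorname{col}(d_{1,t},\ldots,d_{N,t})$, we obtain
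\begin{equation}\label{eq:grad}
\|d_t-\nabla\mathcal L_t(a_t,\mu_t)\|\le(L+G_g)e_t+G_gL_g\beta S .
\end{equation}
Now apply nonexpansiveness in \eqref{eq:primal} and \eqref{eq:mu}, with the points $a\in\mathcal A$ and $\mathbf0\in\Lambda$, and expand the squares:
\begin{multline*}
\frac{Q_{t+1}(a)-Q_t(a)}{2\beta}\le\langle\mu_t,g_t(a_t)\rangle+\langle d_t,a-a_t\rangle\\
+\tfrac12(\alpha NG^2+\beta G_H^2).
\end{multline*}
Replacing $d_t$ by $\nabla\mathcal L_t(a_t,\mu_t)$ costs at most $\DA$ times the right side of \eqref{eq:grad}. As $\mu_t\succeq\mathbf0$, convexity gives
\[
\langle\nabla\mathcal L_t(a_t,\mu_t),a-a_t\rangle\le\mathcal L_t(a,\mu_t)-\mathcal L_t(a_t,\mu_t).
\]
The terms $\langle\mu_t,g_t(a_t)\rangle$ cancel. Since $\alpha,\beta\le e_t$, the error terms add up to at most $K(e_t+\beta S)$. \hfill\QED

\subsection{Proof of Theorem~\ref{thm:regret}}
Sum Lemma~\ref{lem:drift} over $t$ with $a=a^\star$. We have $\langle\mu_t,g_t(a^\star)\rangle\le0$, $Q_1(a^\star)\le r\DA^2$, and $Q_{T+1}(a^\star)\ge0$. So on every run
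\[
\operatorname{Reg}(T)\le\frac{\DA^2}{2\alpha}+K(1+\beta T)S .
\]
Take expectations, and use Lemma~\ref{lem:error} together with $1+\beta T\le(1+\beta_0)T^{1/3}$. \hfill\QED

\subsection{Proof of Theorem~\ref{thm:ccv}}
Fix a run, write $Q_t=Q_t(\bar a)$, and set $\rho=(F_0+K\beta S)/\eS$. We claim that for $1\le t\le T+1$,
\begin{equation}\label{eq:barrier}
Q_t\le(\rho+\beta G_H)^2+r\DA^2+2K\beta\sum_{s<t}e_s .
\end{equation}
This holds at $t=1$ because $\mu_1=\mathbf0$. Suppose it holds at some $t\le T$. If $\|\mu_t\|<\rho$, then $\|\mu_{t+1}\|\le\rho+\beta G_H$, which gives \eqref{eq:barrier} at $t+1$ directly. If $\|\mu_t\|\ge\rho$, then
\[
\langle\mu_t,g_t(\bar a)\rangle\le-\eS\|\mu_t\|\le-F_0-K\beta S,
\]
so Lemma~\ref{lem:drift} gives $Q_{t+1}\le Q_t+2K\beta e_t$. The claim follows.

Let $Y=\beta(1+S)$. By \eqref{eq:barrier}, $\|\mu_t\|^2\le\psi(Y)$ for all $t\le T+1$. The quadratic $\psi$ is strictly increasing on $[0,\infty)$, and \eqref{eq:box} says that $\psi(0)<B^2$. Thus $y_0>0$ is well defined.

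If $Y<y_0$, every coordinate of every $\mu_t$ is strictly below $B$. The projection in \eqref{eq:mu} then never lowers a coordinate, so $\mu_{t+1}\succeq\mu_t+\beta g_t(a_t)$. Summing over $t$ gives $\operatorname{CCV}_k(T)\le B/\beta$. If $Y\ge y_0$, then $\operatorname{CCV}_k(T)\le G_HT\le G_HTY/y_0$. Hence on every run
\[
\operatorname{CCV}_k(T)\le\frac B\beta+\frac{G_H}{y_0}\,\beta T(1+S).
\]
Take expectations, and use $\beta T=\beta_0T^{1/3}$ and $1+\E[S]\le(1+C_1)T^{1/3}$. \hfill\QED

\end{document}
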